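\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\data}{P_{\mathrm{data}}}
\newcommand{\snr}[1]{\mathrm{SNR}_{#1}}
\newcommand{\fwd}[2]{\overrightarrow{#1}_{#2}}
\newcommand{\bwd}[2]{\overleftarrow{#1}_{#2}}
\newcommand{\KL}[2]{\mathrm{KL}\bigl(#1\,\|\,#2\bigr)}
\newcommand{\err}{\KL{\fwd{\mathbb{P}}{\varepsilon}}{\bwd{\mathbb{Q}}{t_N}}}

\title{Diffusion Models for Clustered Data:\\ Intrinsic-Dimension Adaptivity via Jensen's Inequality}
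\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iguchi and Fearnhead recently proved that, for a mixture of well-separated and approximately low-rank Gaussians, the KL discretisation error of a diffusion sampler is linear in the largest intrinsic dimension of a cluster, up to a logarithmic factor. We give a short, self-contained proof of their theorem. It uses neither posterior concentration nor Girsanov's theorem. It also avoids the I--MMSE identity, on which the shortest existing analyses of such samplers rest. The central step is one application of Jensen's inequality to a draw from the posterior. The resulting bound has explicit constants, holds in every ambient dimension, and does not require the clusters to be Gaussian, separated or of comparable weight.
\end{abstract}

\section{Introduction}

A Denoising Diffusion Probabilistic Model (DDPM) \citep{sohl,ho} turns Gaussian noise into a sample from a data distribution on $\mathbb{R}^D$ by applying a learned denoiser at a sequence of noise levels. A basic question is how many levels are needed. If one assumes only a finite second moment, a number nearly linear in $D$ suffices for accuracy in Kullback--Leibler (KL) divergence \citep{benton}. For data with bounded, low-dimensional support, $D$ can be replaced by the intrinsic dimension \citep{pota,huang}.

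\citet{IF} treat data made of $K$ Gaussian clusters, each close to its own low-dimensional affine subspace. Their main result (Theorem~2 there) bounds the discretisation error in terms of the largest of these dimensions, with $K$ allowed to be polynomial in $D$. They first find the signal-to-noise ratio (SNR) at which the posterior commits to one cluster. They then apply Girsanov's theorem and estimate the between-cluster part of the posterior covariance on either side of that threshold.

A parallel line of work uses information theory. \citet{RP} express the error in discrete time through the minimum mean-square error (MMSE) of denoising. For geometrically growing steps they bound it by the mutual information between clean and noised data, plus a boundary term. \citet{W} handles arbitrary grids through a weighted integral of the derivative of the MMSE. \citet{AB} obtain bounds in terms of the entropy of a mixture label and of the mutual information at the final SNR. These analyses draw on the I--MMSE identity of \citet{GSV}, which says that the derivative of the mutual information with respect to the SNR is half the MMSE. The theorem of Iguchi and Fearnhead can be derived from the arguments of Reeves and Pfister or of Wainwright, together with a standard entropy bound for mixtures. That is the simplest existing route known to us, and we take it as our benchmark.

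\subsection{Our Contributions}

\begin{itemize}
\item We prove the theorem of \citet{IF} from first principles, for the same sampler, schedule and score assumption, and under weaker conditions on the data.
\item We remove the I--MMSE identity from the information-theoretic route. Its place is taken by a comparison of two noise levels (Lemma~\ref{lem:key}), whose proof is two displays long and involves no derivative or limit. We also dispense with the exact reverse process, and with summation or integration by parts.
\end{itemize}
The principle that mutual information controls the discretisation error belongs to the works cited above. Our contribution is the simpler proof, and Section~\ref{sec:overview} says which of its ingredients are borrowed.

Section~\ref{sec:setup} describes the sampler and the data. The theorem is stated in Section~\ref{sec:result}, proved in Section~\ref{sec:proof} and discussed in Section~\ref{sec:conclusion}. Appendix~\ref{sec:app}, which the main proof does not use, gives a short proof of the posterior concentration theorem of \citet{IF}.

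\medskip
\noindent\textit{Notation.} The density of $\N(0,I_D)$ is $\varphi$, and $[K]=\{1,\dots,K\}$. A positive semidefinite matrix $A$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\|x\|_A^2=x^\top Ax$. The entropy of a probability vector is $H(\pi)=-\sum_k\pi_k\log\pi_k$. The symbol $\lesssim$ means $\le$ up to a constant factor.

\section{Setup}\label{sec:setup}

\subsection{Score-Based Generative Models}

Let $X\sim\data$ with $\E\|X\|^2<\infty$, and let $Z\sim\N(0,I_D)$ be independent of $X$. For $t>0$ put
\[
m_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad \snr{t}=\frac{m_t^2}{\sigma_t^2}=\frac1{e^{2t}-1}.
\]
We need the Ornstein--Uhlenbeck noising process only at one time at once, so we set $\fwd{X}{t}=m_tX+\sigma_tZ$, with law $\fwd{\mathbb{P}}{t}$ and density $\fwd{p}{t}$. Let $\mu(t,x)=\E[X\mid\fwd{X}{t}=x]$, and let $\hat\mu$ be a measurable estimate of $\mu$. The score, by Tweedie's formula, and its estimate, by definition, are
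\begin{equation}\label{eq:tweedie}
\nabla\log\fwd{p}{t}(x)=\frac{m_t\mu(t,x)-x}{\sigma_t^2},\qquad
\hat g(t,x)=\frac{m_t\hat\mu(t,x)-x}{\sigma_t^2}.
\end{equation}

Fix a horizon $T\ge1$, an early stopping parameter $\varepsilon\in(0,1)$ and a precision $\tau\in(0,1/4]$. Take any grid $0=t_0<\dots<t_N=T-\varepsilon$ with
\begin{equation}\label{eq:grid}
h_{j+1}:=t_{j+1}-t_j\le\tau\,\sigma_{T-t_j}^2,\qquad 0\le j<N.
\end{equation}
The schedule of \citet{IF} has equality at every step except possibly the last. Their sampler starts from $\bwd{Y}{0}\sim\N(0,I_D)$ and, for $t\in[t_j,t_{j+1}]$, solves the linear equation
\begin{equation}\label{eq:sampler}
d\bwd{Y}{t}=\Bigl[\Bigl(1-\frac{2}{\sigma_{T-t}^2}\Bigr)\bwd{Y}{t}
+\frac{2m_{T-t}}{\sigma_{T-t}^2}\,\hat\mu(T-t_j,\bwd{Y}{t_j})\Bigr]dt+\sqrt2\,dB_t,
\end{equation}
where $B$ is a standard Brownian motion. The law of the output $\bwd{Y}{t_N}$ is $\bwd{\mathbb{Q}}{t_N}$.

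\begin{assump}[Score Accuracy]\label{as:score}
The errors $\delta_j^2=\E\|\nabla\log\fwd{p}{T-t_j}(\fwd{X}{T-t_j})-\hat g(T-t_j,\fwd{X}{T-t_j})\|^2$ satisfy $\sum_{j<N}h_{j+1}\delta_j^2\le T\varepsilon_{\mathrm{score}}^2$.
\end{assump}

\subsection{Clustered Data}

The target is a mixture $\data=\sum_{k=1}^K\pi_k\data^{[k]}$, where $\data^{[k]}$ is any distribution with mean $\mu_k$ and covariance $\Sigma_k$. We write $J\in[K]$ for the label of $X$, and take $Z$ independent of $(J,X)$.

\begin{assump}[Covariance]\label{as:cov}
There are constants $C_2>0$ and $\alpha,R\ge0$, and positive integers $M_1,\dots,M_K$, such that
\[
\lambda_1(\Sigma_k)\le C_2D^\alpha,\qquad \sum_{\ell>M_k}\lambda_\ell(\Sigma_k)\le RM_k,\qquad k\in[K].
\]
We set $M^\dagger=\max_kM_k$.
\end{assump}

These two conditions are Assumptions~5 and~2 of \citet{IF}, without their restrictions $\alpha<1$ and $R<1$.

\section{Intrinsic Dimension Adaptivity}\label{sec:result}

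\subsection{KL Convergence Analysis}

\begin{theorem}[KL Convergence for Clustered Data]\label{thm:main}
Let the grid satisfy \eqref{eq:grid} and let Assumption~\ref{as:score} hold. Then, for every $D$,
\begin{equation}\label{eq:explicit}
\begin{aligned}
\err\le{}&8\tau\Bigl[H(\pi)+\frac12\sum_{k=1}^K\pi_k\log\det\Bigl(I_D+\frac{\Sigma_k}{2\varepsilon}\Bigr)\Bigr]\\
&+2T\varepsilon_{\mathrm{score}}^2+\tfrac12\bigl(D+\E\|X\|^2\bigr)e^{-2T}.
\end{aligned}
\end{equation}
Suppose also that Assumption~\ref{as:cov} holds, that $T\ge\frac12\log D$, and that $K\le CD^\gamma$ and $\varepsilon\ge R/(CT)$ for constants $C\ge1$ and $\gamma>0$. Then
\begin{equation}\label{eq:main}
\err\lesssim\tau M^\dagger\Bigl(T+\log\frac1\varepsilon\Bigr)+T\varepsilon_{\mathrm{score}}^2+\bigl(D+\E\|X\|^2\bigr)e^{-2T},
\end{equation}
with a constant depending only on $C$, $C_2$, $\alpha$ and $\gamma$.
\end{theorem}

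The bound \eqref{eq:main} is the conclusion of Theorem~2 of \citet{IF}. That theorem assumes in addition that the clusters are Gaussian, that $D$ is large, and that the weights and means satisfy their Assumptions~1, 3 and~4. It is therefore a special case of Theorem~\ref{thm:main}.

\subsection{Overview of the Proof and Relation to Earlier Proofs}\label{sec:overview}

Write $I$ for the mutual information between $X$ and $\fwd{X}{\varepsilon}$.

Step~1 bounds the discretisation error by the cumulative loss of the exact denoiser, minus $I$. This is the variational bound used to train diffusion models \citep{sohl,ho,kingma}. \citet[Lemma~2]{RP} prove the matching identity for path laws, and our comparison chain is theirs apart from its starting point. They first show that this chain is Markov once $X$ is integrated out. We keep $X$ fixed, so that the chain is a Gaussian random walk and no such lemma is needed.

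Step~2 shows that the cumulative loss is at most $(1+8\tau)I$, and this is where the difficulty lies. \citet[Theorem~2]{RP} use the I--MMSE identity here, with a shift of index along a geometric grid. \citet[Theorem~1 and equation~(8)]{W} reaches $I$ by differentiating the MMSE, integrating by parts and applying the same identity. The standard proofs of that identity need a low-SNR expansion, or differentiation under the integral followed by integration by parts \citep{GSV,HS}. We use Jensen's inequality instead. We then telescope along a dilated grid, which adapts the index shift of Reeves and Pfister to any schedule satisfying \eqref{eq:grid}. The two devices behind Lemma~\ref{lem:key} are familiar in statistical physics as the Gibbs--Bogoliubov inequality and the Nishimori identity (for the latter see \citealp{LM}). We have not found the lemma itself in the literature.

Step~3 bounds $I$ by the usual entropy estimate for mixtures \citep{huber,CT}, and Step~4 inserts Assumption~\ref{as:cov}. The clusters appear only in these last two steps.

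\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For $s>0$ let $U_s=\sqrt s\,X+Z$, so that $\fwd{X}{t}=\sigma_tU_{\snr{t}}$. Its density is $f_s(u)=\int\varphi(u-\sqrt s\,x)\,\data(dx)$. Define
\[
I(s)=\E\log\frac{\varphi(Z)}{f_s(U_s)},\qquad \mmse(s)=\E\bigl\|X-\E[X\mid U_s]\bigr\|^2 .
\]
The logarithm is integrable, because $\int\log\varphi(u-\sqrt s\,x)\,\data(dx)\le\log f_s(u)\le0$ and $\E\|X\|^2<\infty$. Also $I(s)=\E\,\KL{\Law(U_s\mid X)}{\Law(U_s)}\ge0$. The function $\mmse$ is non-increasing, since an observation at a lower SNR can be simulated from $U_s$ by rescaling and adding independent noise.

Put $s_j=\snr{T-t_j}$, $\Delta_j=s_{j+1}-s_j$ and $c_j=m_{T-t_j}/\sigma_{T-t_j}^2$, and let $\kappa=1-2\tau\ge\frac12$. By the definition of the SNR and \eqref{eq:grid},
\[
\frac{\Delta_j}{s_{j+1}}=\frac{1-e^{-2h_{j+1}}}{\sigma_{T-t_j}^2}\le\frac{2h_{j+1}}{\sigma_{T-t_j}^2}\le2\tau .
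\]
In particular $s_{j+1}\le 2s_j$. As $c_j^2=s_j/\sigma_{T-t_j}^2$, we obtain the two facts about the grid that we need:
\begin{equation}\label{eq:steps}
\kappa s_{j+1}\le s_j,\qquad \Delta_j\le4h_{j+1}c_j^2 .
\end{equation}

\subsection{Step 1: Error Decomposition}

The function $c(t)=m_{T-t}/\sigma_{T-t}^2$ satisfies $c'=(2/\sigma_{T-t}^2-1)c$ and $2c^2=\frac{d}{dt}\snr{T-t}$. Hence \eqref{eq:sampler} reads $d(c\bwd{Y}{t})=2c^2\hat\mu(T-t_j,\bwd{Y}{t_j})\,dt+\sqrt2\,c\,dB_t$, and $\hat V_j=c_j\bwd{Y}{t_j}$ obeys
\[
\hat V_0\sim\N(0,c_0^2I_D),\qquad \hat V_{j+1}=\hat V_j+\Delta_j\,\hat\mu(T-t_j,\hat V_j/c_j)+\sqrt{\Delta_j}\,G_j,
\]
with independent standard Gaussian vectors $G_j$, taken independent of $(X,Z)$. Compare this with the chain that knows $X$:
\[
V_0=s_0X+\sqrt{s_0}\,Z,\qquad V_{j+1}=V_j+\Delta_jX+\sqrt{\Delta_j}\,G_j .
\]
Given $X$ we have $V_j\sim\N(s_jX,s_jI_D)$, so $(X,V_j/c_j)$ has the law of $(X,\fwd{X}{T-t_j})$.

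Let $\hat f$ be the density of $\bwd{Y}{t_N}/\sigma_\varepsilon=\hat V_N/\sqrt{s_N}$. KL divergence is unchanged by a common rescaling, so
\[
\err+I(s_N)=\E\log\frac{f_{s_N}(U_{s_N})}{\hat f(U_{s_N})}+\E\log\frac{\varphi(Z)}{f_{s_N}(U_{s_N})}
=\E\,\KL{\Law(V_N\mid X)}{\Law(\hat V_N)} .
\]
By the chain rule for KL divergence \citep[Chapter~2]{CT}, the divergence between the final laws of two Markov chains is at most the divergence between their initial laws plus the sum of the divergences between their transitions, averaged along the first chain. Given $X$, both transitions at step $j$ are Gaussian with covariance $\Delta_jI_D$. The right-hand side is therefore at most
\[
\E\,\KL{\N(m_TX,\sigma_T^2I_D)}{\N(0,I_D)}+\frac12\sum_{j<N}\Delta_j\,\E\bigl\|X-\hat\mu(T-t_j,\fwd{X}{T-t_j})\bigr\|^2 .
\]
With $a=e^{-2T}\le\frac12$, the first term equals $\frac12[a\,\E\|X\|^2-Da-D\log(1-a)]\le\frac a2(D+\E\|X\|^2)$. By orthogonality of conditional expectation and \eqref{eq:tweedie}, the $j$th expectation in the sum equals $\mmse(s_j)+\delta_j^2/c_j^2$. Using \eqref{eq:steps} and Assumption~\ref{as:score}, we get
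\begin{equation}\label{eq:decomp}
\err\le\Bigl[\frac12\sum_{j<N}\Delta_j\mmse(s_j)-I(s_N)\Bigr]+2T\varepsilon_{\mathrm{score}}^2+\tfrac12\bigl(D+\E\|X\|^2\bigr)e^{-2T}.
\end{equation}

\subsection{Step 2: Bounding the Time-Discretisation Error}

\begin{lemma}\label{lem:key}
For all $s,r>0$, we have $I(s)-I(r^2s)\ge r(1-r)\,s\mmse(s)$.
\end{lemma}

\begin{proof}
Given $(X,Z)$, draw $X'$ from the posterior $\varphi(U_s-\sqrt s\,x)\,\data(dx)/f_s(U_s)$, and set $Z'=U_s-\sqrt s\,X'$. Given $U_s$, the vectors $X$ and $X'$ are independent with the same law. Thus $Z'$ has the law of $Z$, and $\E\|Z-Z'\|^2=s\,\E\|X-X'\|^2=2s\mmse(s)$. Since $U_{r^2s}-r\sqrt s\,X'=(1-r)Z+rZ'$, integrating against the posterior gives
\[
\frac{f_{r^2s}(U_{r^2s})}{f_s(U_s)}=\E\biggl[\frac{\varphi\bigl((1-r)Z+rZ'\bigr)}{\varphi(Z')}\biggm| X,Z\biggr].
\]
Take logarithms, apply Jensen's inequality, and average over $(X,Z)$:
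\[
I(s)-I(r^2s)\ge\tfrac12\,\E\Bigl[\|Z'\|^2-\|(1-r)Z+rZ'\|^2\Bigr]=\tfrac12\,r(1-r)\,\E\|Z-Z'\|^2 .
\]
The equality follows from $\|(1-r)z+rz'\|^2=(1-r)\|z\|^2+r\|z'\|^2-r(1-r)\|z-z'\|^2$ and $\E\|Z'\|^2=\E\|Z\|^2$.
\end{proof}

Apply the lemma with $s=\kappa s_{j+1}$ and $r^2=s_j/s_{j+1}\in[\kappa,1)$. Then $r(1-r)s\ge\frac12r(1-r^2)s\ge\frac12\kappa^{3/2}\Delta_j$. Also $\mmse(s)\ge\mmse(s_j)$, because $s\le s_j$ by \eqref{eq:steps}. Hence
\[
\tfrac12\kappa^{3/2}\Delta_j\mmse(s_j)\le I(\kappa s_{j+1})-I(\kappa s_j).
\]
The right-hand sides sum to at most $I(s_N)$, since $I$ is non-negative and, by the lemma, non-decreasing. Therefore
\begin{equation}\label{eq:disc}
\frac12\sum_{j<N}\Delta_j\mmse(s_j)-I(s_N)\le\bigl[(1-2\tau)^{-3/2}-1\bigr]I(s_N)\le8\tau I(s_N).
\end{equation}
The bound $(1-2\tau)^{-3/2}\le1+8\tau$ used here holds at $\tau=0$ and $\tau=\frac14$, and so between them by convexity.

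\subsection{Step 3: Bounding the Mutual Information}

Let $\psi_k$ be the density of $\N(\sqrt s\,\mu_k,I_D+s\Sigma_k)$, and let $\psi=\sum_k\pi_k\psi_k$. Since $\KL{f_s}{\psi}\ge0$ and $\psi\ge\pi_J\psi_J$,
\begin{equation}\label{eq:info}
I(s)\le\E\log\frac{\varphi(Z)}{\psi(U_s)}\le\E\log\frac{\varphi(Z)}{\pi_J\psi_J(U_s)}
=H(\pi)+\frac12\sum_{k=1}^K\pi_k\log\det(I_D+s\Sigma_k).
\end{equation}
For the equality, note that given $J=k$ the vector $U_s$ has the mean and covariance of $\psi_k$. The quadratic forms in $\varphi(Z)$ and $\psi_J(U_s)$ thus both have expectation $D$, and they cancel.

\subsection{Step 4: Final Bound}

As $s_N=1/(e^{2\varepsilon}-1)\le1/(2\varepsilon)$, the bounds \eqref{eq:decomp}, \eqref{eq:disc} and \eqref{eq:info} give \eqref{eq:explicit}.

Under the further hypotheses we have $\log D\le2T$, so $H(\pi)\le\log K\le\log C+2\gamma T$. Using $\log(1+x)\le x$ for all but the $M_k$ largest eigenvalues,
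\begin{align*}
\log\det\Bigl(I_D+\frac{\Sigma_k}{2\varepsilon}\Bigr)
&\le M_k\log\Bigl(1+\frac{C_2D^\alpha}{2\varepsilon}\Bigr)+\frac{RM_k}{2\varepsilon}\\
&\le M^\dagger\Bigl[\log(1+C_2)+2\alpha T+\log\frac1\varepsilon+\frac{CT}2\Bigr].
\end{align*}
Since $T\ge1$ and $M^\dagger\ge1$, the bracket in \eqref{eq:explicit} is $\lesssim M^\dagger(T+\log\frac1\varepsilon)$. This proves \eqref{eq:main}. \qed

\section{Conclusion and Discussion}\label{sec:conclusion}

The proof explains why the positions of the clusters do not enter the discretisation term. The label contributes at most $H(\pi)$ to the mutual information, and the schedule pays at most $8\tau$ per unit of information, whatever the SNR at which that information is revealed. There is thus no need to know when the posterior commits to a cluster. In particular, \eqref{eq:explicit} applies to the non-Gaussian and hierarchical mixtures that \citet{IF} propose as extensions.

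Lemma~\ref{lem:key} also yields the identity that it replaces. For $0<u<s$ and $r=\sqrt{u/s}$, applying it to the pairs $(s,r)$ and $(u,1/r)$ gives
\[
\frac{r}{1+r}\mmse(s)\le\frac{I(s)-I(u)}{s-u}\le\frac1{1+r}\mmse(u).
\]
Summing over ever finer partitions of $[a,b]\subset(0,\infty)$, and recalling that $\mmse$ is monotone, we recover the I--MMSE identity $I(b)-I(a)=\frac12\int_a^b\mmse(s)\,ds$. Stopping short of this limit costs only a constant: the identity would give \eqref{eq:disc} with $2\tau/(1-2\tau)$ in place of $8\tau$.

\appendix
\numberwithin{theorem}{section}

\section{A Short Proof of Posterior Concentration}\label{sec:app}

Theorem~1 of \citet{IF} is no longer needed for the KL bound, but it is of interest in its own right and also has a short proof. Here we adopt their hypotheses. The clusters are Gaussian, and Assumption~\ref{as:cov} holds with $\alpha<1$ and $M^\dagger$ fixed. There are constants $C_1\ge0$ and $C_3,C_5>0$ such that, for all $i\ne j$, we have $\log(\pi_i/\pi_j)\le C_1$ and $\|\mu_i-\mu_j\|^2\ge C_3D$, and the coordinates of $\mu_i-\mu_j$ in an orthonormal eigenbasis of $\Sigma_i$ are at most $C_5$ in absolute value. In the notation of Step~3, the posterior weight of cluster $i$ at SNR $s$ is $W^{[i]}=\pi_i\psi_i(U_s)/\psi(U_s)$.

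\begin{theorem}
Fix $\varepsilon,\eta\in(0,1)$ and $q\ge2$. There are constants $L$ and $D^\dagger$ such that the following holds whenever $D\ge D^\dagger$, $j\in[K]$ and $L\log(KD)/D\le s\le\snr{\varepsilon}$. Given $J=j$, with probability at least $1-D^{-q}$,
\[
W^{[i]}\le\exp\Bigl(-\max\bigl\{\eta\,\KL{\psi_j}{\psi_i},\ \tfrac14C_3sD\bigr\}\Bigr)\qquad\text{for all }i\ne j .
\]
In particular, these weights are at most $\beta\in(0,1)$ if also $s\ge4\log(1/\beta)/(C_3D)$.
\end{theorem}

\begin{proof}
All estimates are as $D\to\infty$, uniformly in $i$, $j$, $s$, $K$ and $L\ge1$. Condition on $J=j$ and write
\[
\xi=X-\mu_j,\qquad v_i=\mu_j-\mu_i,\qquad x_i=s\|v_i\|^2,\qquad A_i=I_D-(I_D+s\Sigma_i)^{-1}.
\]
Then $x_i\ge C_3sD\ge C_3L\log(KD)$, and $\tr\Sigma_k=O(D^\alpha)$ for every $k$. The eigenvalues of $A_i$ lie in $[0,\min\{1,s\lambda_\ell(\Sigma_i)\}]$, so $\tr A_i=O(1)$ and $\|v_i\|_{A_i}^2\le C_5^2\tr A_i=O(1)$.

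For a non-zero centred Gaussian vector $G$, the ratio $\|G\|^2/\E\|G\|^2$ is a convex combination of $\chi_1^2$ variables. Since $\E e^{\chi_1^2/4}=\sqrt2$, Jensen's and Markov's inequalities give $\mathbb{P}(\|G\|^2>4y\,\E\|G\|^2)\le\sqrt2\,e^{-y}$, which also holds for $G=0$. Apply this to $\xi$ with $y=\log(4D^q)$, and to each $\langle v_i,Z\rangle$ and $A_i^{1/2}Z$ with $y=\log(8KD^q)$. With probability at least $1-D^{-q}$, for all $i\ne j$,
\[
\|\xi\|^2=o(D),\qquad s\langle v_i,Z\rangle^2=O(x_i^2/L),\qquad \|Z\|_{A_i}^2=O(x_i/L).
\]
Put $w=\sqrt s\,\xi+Z$, and recall that $0\le\log\det(I_D+s\Sigma_k)\le s\tr\Sigma_k$. On the event above,
\begin{align*}
2\log\frac{\psi_j(U_s)}{\psi_i(U_s)}
&\ge\|\sqrt s\,v_i+w\|^2-\|\sqrt s\,v_i+w\|_{A_i}^2-\|w\|^2-s\tr\Sigma_j\\
&\ge x_i+2\sqrt s\,\langle v_i,w\rangle-3\bigl(s\|v_i\|_{A_i}^2+s\|\xi\|^2+\|Z\|_{A_i}^2\bigr)-s\tr\Sigma_j\\
&\ge\bigl(1-o(1)-O(L^{-1/2})\bigr)x_i .
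\end{align*}
Now $W^{[i]}\le e^{C_1}\psi_i(U_s)/\psi_j(U_s)$ and $C_1=o(x_i)$. Taking first $L$ and then $D$ large gives $-\log W^{[i]}\ge\frac{1+\eta}4x_i\ge\frac14C_3sD$. Finally, the formula for the divergence between Gaussians gives $2\,\KL{\psi_j}{\psi_i}\le x_i+s\tr\Sigma_i+s\tr\Sigma_j=(1+o(1))x_i$. Hence $\frac{1+\eta}4x_i\ge\eta\,\KL{\psi_j}{\psi_i}$ for large $D$.
\end{proof}

\end{document}
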